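# CONCENTRATION ESTIMATES FOR ELLIPTIC OPTIMAL CONTROLS WITH $L^1$ COST AND THEIR FINITE ELEMENT APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the region on which a sparse optimal control concentrates is estimated. Tracking problems for $-\Delta y+a(y)=u$ on convex polytopes are considered. The nonlinearity is monotone, has bounded derivatives of orders one to three, and satisfies $\mu\|a''\|_\infty<1$, where $\mu$ weights the $L^1$ cost. Let $\rho=\nu^{1/4}+h+|\alpha|^{-1}+\beta^{-1}$, with Tikhonov parameter $\nu$, mesh size $h$, and control bounds $\alpha,\beta$. In the plane, on Lipschitz subdomains where the target is in $W^{2,\infty}$, stationary controls of bounded cost concentrate on a set of area $O(\rho^{1-\varepsilon})$. This holds up to a part with bounded local averages and an algebraically small remainder. The bounded part is absent for $a=0$ and piecewise constant targets. The exponent is sharp up to $\varepsilon$. In three dimensions the volume is $O(\rho^{3-d_3-\varepsilon})$, where $d_3<3$ is the supremum of the dimensions of harmonic measures.

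**Key words.** optimal control of partial differential equations, sparse controls, actuator placement, finite element discretization, harmonic measure

**AMS subject classifications.** 49K20, 49M25, 35J61, 31B15

## 1. Introduction.

This paper deals with elliptic control problems whose objective contains the $L^1$ norm of the control. Following Stadler [19], this term is used to place actuators, because the optimal control vanishes wherever the adjoint state is below a threshold. Casas, Herzog, and Wachsmuth [6] established this property for semilinear equations and their finite element discretizations, together with second-order conditions and error estimates. The threshold formula does not tell how large the remaining region is. It is compatible with a control that acts on half of the domain, and this does happen. We ask when, and to what extent, the $L^1$ cost localizes the control.

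The answer is Theorem 4.1. Three effects limit the concentration: the Tikhonov term, the mesh, and the control bounds. They define the length
$$\rho=\nu^{1/4}+h+|\alpha|^{-1}+\beta^{-1}.$$
In the plane, the control splits into three parts. The first has bounded local averages, with a bound proportional to the size of the control needed for exact tracking. The second lives on $O(\rho^{-1-\varepsilon})$ discs of radius $\rho$. The third has $L^1$ norm $O(\rho^\delta)$ for some $\delta>0$.

The estimate is uniform in $\nu,h,\alpha,\beta$ and applies to every stationary point of bounded cost. No second-order condition is assumed, nor any condition on the level sets of the adjoint state. For the Poisson equation with a piecewise constant target, the first part vanishes. If moreover $\nu\le h^4$ and $|\alpha|,\beta\ge h^{-1}$, then $O(h^{-1-\varepsilon})$ of the roughly $h^{-2}$ elements carry all but $O(h^\delta)$ of the discrete control. An example shows that the area $\nu^{1/4-\varepsilon}$ is optimal up to $\varepsilon$.

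The proof relates sparsity to harmonic measure. After a blow-up, the part of the control located where the state misses the tracking value lies on hypersurfaces. The other part is absolutely continuous with respect to harmonic measures. Its dimension is therefore bounded by the theorems of Jones and Wolff [14] and Bourgain [3]. An iteration over dyadic scales turns this qualitative fact into a power law. In three dimensions, a recent bound of Colbrook and Sadeghi [9] yields the volume $O(\rho^{45/49})$, while no exponent above $1$ is possible.

The results have limitations. We treat the Laplacian on convex polytopes and targets that are in $W^{2,\infty}$ on the subdomain of interest. Assumption 2 on the nonlinearity excludes, for instance, $a(y)=y^3$. We estimate the region carrying the mass of the control, which may be smaller than its support. The constants come from a compactness argument and are not explicit.

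Earlier work addresses different aspects of sparsity. Regularization and discretization errors for linear equations were estimated in [20]. Controls in spaces of measures were studied in [8], [5], and, for semilinear equations, in [7]. Pieper and Vexler [17] proved that bounded targets give optimal measures in $H^{-1}(\Omega)$, which limits the concentration rather than forcing it. We know of no earlier upper bound of the above type, for either the continuous or the discrete problem.

Several tools are borrowed. For $a=0$, our blow-up limits solve the biharmonic obstacle problem; see [4], [1]. Lemma 3.2 is an application of classical balayage; the absolutely continuous part of a Laplacian on a level set is treated in [2]. The iteration is inspired by local entropy averages [13]. It uses the greedy selection of [15] and random dyadic grids as in [16].

Section 2 contains the assumptions and local estimates. The blow-up limits are analyzed in section 3, and the main theorem is proved in section 4. Consequences are drawn in section 5, and sharpness is discussed in section 6.

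## 2. Setting of the problem and preliminary results.

We treat the continuous and discrete problems together. For $h=0$, let $Y_h=H^1_0(\Omega)$ and $\mathcal U_h=L^2(\Omega)$. For $h>0$, let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions, and $\mathcal U_h$ of the piecewise constants, on a triangulation of mesh size $h$. We write $\Pi_h$ for the $L^2$ projection onto $\mathcal U_h$ and $R_h$ for the Ritz projection onto $Y_h$.

Given $\nu\ge0$ and $-\infty\le\alpha<0<\beta\le\infty$, consider
$$(\mathrm P_h)\qquad \min_{u\in\mathcal U_h,\ \alpha\le u\le\beta}\ J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2+\mu\|u\|_{L^1(\Omega)},$$
where $y\in Y_h$ solves
$$(\nabla y,\nabla\chi)+(a(y),\chi)=(u,\chi)\quad\forall\chi\in Y_h.\tag{2.1}$$

*Assumption 1.* $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope with boundary $\Gamma$. The triangulations belong to a conforming, shape regular, quasi-uniform family.

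*Assumption 2.* $\mu>0$, $a\in C^3(\mathbb R)$, and $a'\ge0$. The functions $a',a'',a'''$ are bounded, and $\mu\|a''\|_\infty<1$.

*Assumption 3.* $y_d\in L^2(\Omega)$, and $y_d\in W^{2,\infty}(D)$ for some open set $D\subset\Omega$ with Lipschitz boundary.

The adjoint state $\varphi\in Y_h$ is defined by
$$(\nabla\varphi,\nabla\chi)+(a'(y)\varphi,\chi)=(y-y_d,\chi)\quad\forall\chi\in Y_h.\tag{2.2}$$
A feasible control is called *stationary* if
$$0\in\Pi_h\varphi+\nu u+\mu\,\partial|u|+N_{[\alpha,\beta]}(u)\quad\text{a.e. in }\Omega,$$
where $N_{[\alpha,\beta]}$ denotes the normal cone. Local minimizers are stationary; cf. [6, Theorems 3.1 and 4.1]. We only use the following consequences, valid a.e.:
$$u>0\Rightarrow\Pi_h\varphi\le-\mu,\qquad u<0\Rightarrow\Pi_h\varphi\ge\mu,\qquad u<\beta\Rightarrow\Pi_h\varphi+\mu\ge-\nu u^+.\tag{2.3}$$

We fix a number $J_0$ and consider stationary controls with $J(u)\le J_0$. For suitable $J_0$ this includes all global minimizers, by comparison with $u=0$. Constants may depend on $J_0$ and the data in Assumptions 1–3, but not on $\nu,h,\alpha,\beta$, or $u$. In particular, $\|y\|_{L^2(\Omega)}+\|u\|_{L^1(\Omega)}\le C$.

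The functions $\Psi_\pm(t)=t\pm\mu a'(t)$ have bounded second derivatives and satisfy $0<c_0\le\Psi_\pm'\le2$. In $D$ we define
$$g_\pm=\Psi_\pm^{-1}(y_d)\in W^{2,\infty}(D),\qquad f_\pm=-\Delta g_\pm+a(g_\pm),\qquad f_*=\max_\pm\|f_\pm\|_{L^\infty(D)}.$$

*Remark 2.1.* If $h=0$ and $\varphi=\mp\mu$ on an open subset of $D$, then $y=g_\pm$ and $u=f_\pm$ there. Thus $f_\pm$ are the controls needed for exact tracking. If $a=0$, then $f_\pm=-\Delta y_d$.

We write $B_r$ for the ball of radius $r$ centered at the origin.

**LEMMA 2.2.** *Let $B=B(x,8\ell)\subset\Omega$, with $h/\ell$ sufficiently small. Let $\xi\in Y_h$ and $q\in L^2(B)$ satisfy $(\nabla\xi,\nabla\chi)=(q,\chi)$ for all $\chi\in Y_h$ supported in $B$. For $c\in\mathbb R$, set $\hat\xi(X)=\xi(x+\ell X)+c$ and $\hat q(X)=\ell^2q(x+\ell X)$. Then*
$$\|\hat\xi\|_{W^{1,5/4}(B_4)}\le C\big(\|\hat\xi\|_{L^2(B_8)}+\|\hat q\|_{L^1(B_8)}\big),\tag{2.4a}$$
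$$\|\hat\xi\|_{W^{1,4}(B_4)}\le C\big(\|\hat\xi\|_{L^2(B_8)}+\|\hat q\|_{L^2(B_8)}\big).\tag{2.4b}$$

*Proof.* Extend $q$ by zero, and let $\zeta\in H_0^1(\Omega)$ solve $-\Delta\zeta=q$. The Green function of $\Omega$ satisfies $|\nabla_xG(x,x')|\le C|x-x'|^{1-n}$. Moreover, $|\nabla R_h\zeta|\le C\mathcal M(\nabla\zeta)$ a.e., where $\mathcal M$ is the maximal operator. For these facts see [10, Proposition 4.1 and Theorem 3.1]. Since $\mathcal M(|\cdot|^{1-n})\le C|\cdot|^{1-n}$, we obtain
$$|\nabla R_h\zeta|\le C\,|\cdot|^{1-n}*|q|.\tag{2.5}$$

Let $\hat\zeta$ be the rescaling of $R_h\zeta$ minus its mean over $B_8$. The kernel in (2.5) is locally in $L^p$ for $p<3/2$. Young's and Poincaré's inequalities therefore give
$$\|\hat\zeta\|_{W^{1,5/4}(B_8)}\le C\|\hat q\|_{L^1(B_8)},\qquad\|\hat\zeta\|_{W^{1,4}(B_8)}\le C\|\hat q\|_{L^2(B_8)}.$$
Both norms on the left control $\|\hat\zeta\|_{L^2(B_8)}$.

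The difference $\hat\xi-\hat\zeta$ is harmonic, or discretely harmonic, in $B_8$. Hence its $W^{1,\infty}(B_4)$ norm is bounded by a constant times its $L^2(B_8)$ norm; for $h>0$ see [18, Theorem 1.2]. This proves (2.4). □

**LEMMA 2.3.** *There is $r_0>0$ with the following property for all sufficiently small $h\ge0$. For a.e. $x$ with $u(x)>0$, we have $B(x,2r_0)\subset\Omega$ and $u\ge0$ a.e. in this ball.*

*Proof.* Testing (2.2) with $\varphi$ bounds $\varphi$ in $H_0^1(\Omega)$. Estimate (2.5) holds for every $q\in L^2(\Omega)$. With $q=y-y_d-a'(y)\varphi$, it bounds $\varphi$ in $W_0^{1,4}(\Omega)$ and hence in $C^{0,1/4}(\bar\Omega)$.

For small $h$, (2.3) now gives $\varphi\le-\mu/2$ where $u>0$, and $\varphi\ge\mu/2$ where $u<0$. The claim follows from the Hölder bound and $\varphi|_\Gamma=0$. □

Changing the signs of $u,y,\varphi,y_d$ and replacing $a(t)$ by $-a(-t)$ exchanges the positive and negative parts of the control. It therefore suffices to study the measure
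$$m=u^+\,\mathrm dx.$$

Let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>r_0\}$. Fix $g\in W^{2,\infty}(\Omega)$ with compact support and $g=g_+$ in $D\cap\Omega'$. We put
$$\Psi=\Psi_+,\qquad w=\varphi+\mu,\qquad z=R_hg-y,\qquad e=g-R_hg,$$
so that $y=g-z-e$. For $h=0$ we have $e=0$. For $h>0$, the interior maximum norm estimate [18, Theorem 1.1] and the usual $L^2$ estimate give
$$\|e\|_{L^\infty(\Omega')}\le Ch^2(1+|\log h|).\tag{2.6}$$
For all $\chi\in Y_h$ supported in $D\cap\Omega'$, equations (2.1) and (2.2) read
$$(\nabla z,\nabla\chi)=\big(-u+f_++a(y)-a(g),\chi\big),\tag{2.7a}$$
$$(\nabla w,\nabla\chi)=\big(\Psi(y)-\Psi(g)-a'(y)w,\chi\big).\tag{2.7b}$$

## 3. Dimension of the blow-up limits.

A measure is *carried* by a set if it vanishes on the complement. Let $d_n$ be the smallest number such that the harmonic measure of every bounded domain of $\mathbb R^n$ is carried by a Borel set of Hausdorff dimension at most $d_n$. Clearly $d_n\ge n-1$. Jones and Wolff [14] proved $d_2=1$, and Bourgain [3] proved $d_3<3$. The preprint [9] gives $d_3<102/49$ by a computer-assisted argument; none of our proofs depends on it.

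**THEOREM 3.1.** *Let $B\subset\mathbb R^n$ be a ball, and let $\Theta:\mathbb R\to\mathbb R$ be Lipschitz with $\Theta^{-1}(0)=\{0\}$. Let $W\in C(B)$ be nonnegative, let $Z\in W^{1,5/4}(B)$, and let $\sigma\ge0$ be a finite measure carried by $\{W=0\}$. Assume that, for some $\theta\ge0$,*
$$\Delta W=\Theta(Z),\qquad\Delta Z=\theta\sigma\quad\text{in }B.$$
*If $\theta=0$, assume also $(W,Z)\ne(0,0)$. Then $\sigma$ is carried by a Borel set of Hausdorff dimension at most $d_n$.*

The following lemma handles the zero set of $Z$. Subharmonic functions are identified with their upper semicontinuous representatives.

**LEMMA 3.2.** *If $Z$ is subharmonic in a ball $B$, then the restriction of $\Delta Z$ to $\{Z=0\}$ is carried by a Borel set of Hausdorff dimension at most $d_n$.*

*Proof.* By inner regularity, it suffices to consider a compact set $E\subset\{Z=0\}$. Take $\psi\in C_c^\infty(B)$ equal to $1$ near $E$. Then $\gamma=-\Delta(\psi Z)$ is a finite signed measure, and $\psi Z=G\gamma$, where $G$ is now the Green kernel of $B$. Near $E$ we have $|\gamma|=\Delta Z$, so $G|\gamma|+Z$ is harmonic there. Consequently $G|\gamma|$ is bounded on $E$, and $G\gamma=0$ on $E$.

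Let $\pi^x$ be the harmonic measure of $B\setminus E$ with pole $x$. The balayage onto $E$ of a finite measure $\varrho\ge0$ on $B\setminus E$ is
$$\varrho^E=\int\pi^x|_E\,\mathrm d\varrho(x).$$
It satisfies $G\varrho^E\le G\varrho$, with equality on $E$ outside a polar set [11, Part 1, Chapter X].

Let $\gamma_\pm$ be the positive and negative parts of $\gamma|_{B\setminus E}$, and put
$$\tilde\gamma=\gamma|_E+\gamma_+^E-\gamma_-^E.$$
This measure is carried by $E$, and $G|\tilde\gamma|\le G|\gamma|$ is bounded there. Thus $|\tilde\gamma|$ has finite energy and does not charge polar sets. Since $G\tilde\gamma=G\gamma=0$ on $E$ outside a polar set, the energy of $\tilde\gamma$ is zero. The energy principle [11, Part 1, Chapter XIII] gives $\tilde\gamma=0$, that is,
$$(\Delta Z)|_E=\gamma_+^E-\gamma_-^E.$$

The open set $B\setminus E$ has countably many components. Harmonic measures with poles in the same component are mutually absolutely continuous. Hence one set of dimension at most $d_n$ carries every $\pi^x$, and it carries $(\Delta Z)|_E$. □

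*Proof of Theorem 3.1.* We first show that $\{W=0,\ Z\ne0\}$ has dimension at most $n-1$.

Since $\Theta(Z)\in W^{1,5/4}(B)$, we have $W\in W^{3,5/4}_{\rm loc}(B)$. Outside a set of dimension at most $n-5/4$, every point is a Lebesgue point of $Z$ and $D^2W$ in the $L^2$ sense [12, sections 4.7 and 4.8]. Let $x_0$ be such a point with $W(x_0)=0$ and $Z(x_0)\neq0$. The matrix $H=D^2W(x_0)$ has trace $\Theta(Z(x_0))\ne0$.

Put $W_r(X)=r^{-2}W(x_0+rX)$. Then $D^2W_r\to H$ in $L^2(B_1)$. By Poincaré's inequality and $H^2(B_1)\subset C(\bar B_1)$, there are affine functions $p_r$ such that
$$W_r(X)-\tfrac12X\cdot HX-p_r(X)\to0\quad\text{uniformly in }B_1\text{ as }r\to0.$$
From $W_r(0)=0$ we get $p_r(0)\to0$. From $W_r\ge0$ on $\partial B_t$ we get $\limsup_{r\to0}|\nabla p_r|\le Ct$ for every $t\in(0,1)$. Thus $p_r\to0$, and
$$W(x)=\tfrac12(x-x_0)\cdot H(x-x_0)+o(|x-x_0|^2).$$
In particular, $H$ is positive semidefinite and nonzero. If $v$ is an eigenvector for its largest eigenvalue, then $(x-x_0)\cdot v=o(|x-x_0|)$ along $\{W=0\}$.

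Consequently there are $k\in\mathbb N$ and a unit vector $v'$, from a fixed countable dense set, such that
$$|(x-x_0)\cdot v'|\le\tfrac12|x-x_0|\quad\text{whenever }W(x)=0\text{ and }|x-x_0|<1/k.$$
The points $x_0$ sharing $k$ and $v'$ lie locally on a Lipschitz graph over $(v')^\perp$. This proves the first claim.

It remains to treat $\{Z=0\}$. If $\theta>0$, we apply Lemma 3.2. If $\theta=0$ and $Z\not\equiv0$, then $Z$ is harmonic and its zero set has dimension at most $n-1$. If $\theta=0$ and $Z\equiv0$, then $W$ is harmonic, nonnegative, and nonzero. It is therefore positive, and $\sigma=0$. □

## 4. The concentration estimate.

For $E\subset\mathbb R^n$, let $E^r=\{x\in\mathbb R^n:\operatorname{dist}(x,E)<r\}$. We use the convention $1/\infty=0$.

**THEOREM 4.1.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$. There are $C>0$ and $\delta\in(0,1]$, independent of $\nu,h,\alpha,\beta$, with the following property. Let $u$ be a stationary control of $(\mathrm P_h)$ with $J(u)\le J_0$, and let $\rho>0$ satisfy*
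$$\nu^{1/4}+h+|\alpha|^{-1}+\beta^{-1}\le\rho\le1.\tag{4.1}$$
*Then there is a union $\omega$ of at most $C\rho^{-d_n-\varepsilon}$ balls of radius $\rho$ such that*
$$\int_{E\setminus\omega}|u|\,\mathrm dx\le Cf_*\,\big|E^{\rho^\delta}\big|+C\rho^\delta\quad\text{for every measurable }E\subset D.\tag{4.2}$$
*In particular, $|\omega|\le C\rho^{n-d_n-\varepsilon}$. For $n=2$, this reads $|\omega|\le C\rho^{1-\varepsilon}$.*

The proof has two parts. We first obtain a covering of the control in a single cube by compactness, and then iterate it. We may assume $\varepsilon<1/4$, and we set
$$s=d_n+\varepsilon,\qquad\tau=f_*+\rho^\varepsilon.$$

### 4.1. Covering at one scale.

Cubes are half-open and parallel to the axes. A cube $Q$ has center $x_Q$ and side $\ell(Q)$. It is called *interior* if $B(x_Q,8\ell(Q))\subset D$. We define
$$N(Q,r)=\|w\|_{L^2(\Omega\cap B(x_Q,r))}+r^2\|z\|_{L^2(\Omega\cap B(x_Q,r))}+\rho^7.$$

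**LEMMA 4.2.** *For all $K\ge1$ and $\eta\in(0,1)$ there is $M\in\mathbb N$ with the following property. Let $u$ and $\rho\le1/M$ be as in Theorem 4.1. Let $Q$ be an interior cube of side $\ell\in[\rho^{1-\varepsilon},1/M]$ such that*
$$M\tau\,|Q|\le m(Q)\le\frac{|Q|}{M\rho},\tag{4.3}$$
$$m(B(x_Q,8\ell))\le K\,m(Q),\qquad N(Q,8\ell)\le K\,N(Q,2\ell).\tag{4.4}$$
*Then there is a family $\mathcal A(Q)$ of dyadic subcubes of $Q$, with sides in $[2^{-M}\ell,\ell/2]$, such that*
$$\sum_{R\in\mathcal A(Q)}\Big(\frac{\ell(R)}{\ell}\Big)^s\le1,\qquad m\Big(Q\setminus\bigcup\mathcal A(Q)\Big)\le\eta\,m(Q).\tag{4.5}$$

*Proof.* Suppose that the statement fails for every $M=i\in\mathbb N$. We obtain a sequence of parameters, controls, and cubes, on which we mostly omit the index $i$. Along it,
$$\rho\to0,\qquad\ell\to0,\qquad h/\ell\le\rho^\varepsilon\to0,\qquad\nu/\ell^4\le\rho^{4\varepsilon}\to0.$$
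Since $m(Q)>0$, Lemma 2.3 shows that, for large $i$, the ball $B(x_Q,8\ell)$ lies in $D\cap\Omega'$ and $u\ge0$ there.

*Step 1: Normalization.* Put
$$\lambda=\ell^{-n/2}N(Q,2\ell)+\ell^{4-n}m(Q),\qquad\kappa=\lambda/\ell^2.$$
With $x=x_Q+\ell X$, define
$$W_i(X)=\frac{w(x)}\lambda,\qquad Z_i(X)=\frac{z(x)}\kappa,\qquad U_i(X)=\frac{\ell^4u(x)}\lambda.$$
The rescaled cube is $\hat Q=[-\frac12,\frac12)^n$. We set
$$\theta_i=\int_{\hat Q}U_i\,\mathrm dX=\frac{\ell^{4-n}m(Q)}{\lambda}\in(0,1].$$

The first inequality in (4.3) gives $\ell^4/\lambda\le1/(i\tau)$, and hence $\kappa\ge i\rho^{2-\varepsilon}$. Together with (2.6), this implies
$$\frac{\ell^4f_*}\lambda\to0,\qquad\frac{\|e\|_{L^\infty(\Omega')}}\kappa\to0,\qquad\frac{\ell^{-n/2}\rho^7}\lambda\to0.\tag{4.6}$$
By the definition of $\lambda$ and (4.4),
$$\|W_i\|_{L^2(B_2)}+4\|Z_i\|_{L^2(B_2)}+\theta_i\to1,\tag{4.7}$$
$$\|W_i\|_{L^2(B_8)}+\|Z_i\|_{L^2(B_8)}\le K,\qquad\|U_i\|_{L^1(B_8)}\le K\theta_i.$$

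*Step 2: The limit equations.* Since $|a(y)-a(g)|\le C(|z|+|e|)$, the rescaled right-hand side of (2.7a) is $-U_i+o(1)$ in $L^1(B_8)$.

For (2.7b), define
$$\Theta_i(t)=\kappa^{-1}\big[\Psi(g(x_Q))-\Psi(g(x_Q)-\kappa t)\big].$$
Then $\Theta_i(0)=0$ and $c_0\le\Theta_i'\le2$. The functions $\Psi'$ and $g$ are Lipschitz, so
$$\frac{\Psi(g)-\Psi(y)}\kappa=Z_i\int_0^1\Psi'(g-t\kappa Z_i)\,\mathrm dt+O\Big(\frac{|e|}\kappa\Big)=\Theta_i(Z_i)+O\Big(\ell|Z_i|+\frac{|e|}\kappa\Big).$$
The remaining term of (2.7b) rescales to $-\ell^2a'(y)W_i$. Thus the rescaled right-hand side of (2.7b) is $-\Theta_i(Z_i)+o(1)$ in $L^2(B_8)$.

Lemma 2.2 now bounds $Z_i$ in $W^{1,5/4}(B_4)$ and $W_i$ in $W^{1,4}(B_4)$. After passing to a subsequence, we have the following convergences:

- $Z_i\to Z$ weakly in $W^{1,5/4}(B_4)$ and strongly in $L^2(B_4)$;
- $W_i\to W$ weakly in $W^{1,4}(B_4)$ and uniformly in $B_4$;
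- $\Theta_i\to\Theta$ locally uniformly, with $\Theta(0)=0$ and $c_0\le\Theta'\le2$;
- $\theta_i\to\theta$, and $\theta_i^{-1}U_i\,\mathrm dX\to\sigma$ weakly$^*$ in $B_8$.

We test the equations with functions in $C_c^\infty(B_4)$, or with their nodal interpolants if $h>0$. The interpolants converge in $W^{1,\infty}$ because $h/\ell\to0$. We obtain
$$\Delta W=\Theta(Z),\qquad\Delta Z=\theta\sigma\quad\text{in }B_4.$$
If $\theta=0$, then (4.7) shows that $(W,Z)\ne(0,0)$ in $B_2$.

*Step 3: The limit complementarity.* Let $\tilde W_i$ be the rescaling of $\Pi_hw/\lambda$. Since $W_i$ is bounded in $C^{0,1/4}(\bar B_4)$ and $h/\ell\to0$, we have $\tilde W_i\to W$ uniformly in $B_3$.

By (2.3), $\tilde W_i\ge-(\nu/\ell^4)U_i$ outside the rescaling of $\{u=\beta\}$, and this lower bound tends to zero in $L^1(B_3)$. By (4.1), (4.3), and (4.4), the exceptional set has measure at most
$$\frac{m(B(x_Q,8\ell))}{\beta\,\ell^n}\le\frac{K\rho\,m(Q)}{|Q|}\le\frac Ki.$$
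Hence $W\ge0$ in $B_3$. On the other hand, (2.3) gives $\tilde W_i\le0$ where $U_i>0$. Therefore $\sigma|_{B_3}$ is carried by $\{W=0\}$. Theorem 3.1 shows that it is carried by a set of zero $s$-dimensional Hausdorff measure.

*Step 4: The contradiction.* Along a further subsequence, the probability measures $\hat m_i=\theta_i^{-1}U_i\,\mathrm dX|_{\hat Q}$ converge to a probability measure $\hat m\le\sigma$ on the closure of $\hat Q$. Choose a compact set $A$ with $\mathcal H^s(A)=0$ and $\hat m(A)>1-\eta$.

Cover $A$ by finitely many open balls whose radii $r_k$ have $\sum_k r_k^s$ as small as we wish, and let $O$ be their union. Each ball meets a bounded number of dyadic cubes of comparable side. Thus $O\cap\hat Q$ is covered by finitely many proper dyadic subcubes $R$ of $\hat Q$ with $\sum_R\ell(R)^s\le1$.

Since $O$ is open, $\hat m_i(O)>1-\eta$ for large $i$. Scaling back gives (4.5) with cubes of the required sides, a contradiction. □

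### 4.2. Iteration over the scales.

We need an elementary large deviation bound.

**LEMMA 4.3.** *Let $(\mathcal F_j)$ be a filtration, and let $L\ge M$ be positive integers. Suppose that $A_j\in\mathcal F_{j+M}$ and $\mathbb P(A_j\mid\mathcal F_j)\le\eta$ for $0\le j<L$. Then more than $5\eta L$ of these events occur with probability at most $M\mathrm e^{-\eta L/M}$.*

*Proof.* Let $S_r$ count the events that occur with $j\equiv r\pmod M$. Each class has at most $2L/M$ indices, and $\mathbb E(\exp(1_{A_j})\mid\mathcal F_j)\le\mathrm e^{2\eta}$. Successive conditioning gives $\mathbb E\,\mathrm e^{S_r}\le\mathrm e^{4\eta L/M}$. Hence $\mathbb P(S_r>5\eta L/M)\le\mathrm e^{-\eta L/M}$, and we sum over $r$. □

*Proof of Theorem 4.1.* It suffices to treat $m=u^+\,\mathrm dx\neq0$. We may also assume that $\rho$ is small, since otherwise (4.2) follows by enlarging $C$.

Choose $\eta\in(0,1)$ and then $b\in\mathbb N$ such that
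$$(2^n/\varepsilon)^{13\eta}\le2^\varepsilon,\qquad n2^{1-b}\le\eta.$$
The constant $K$ is fixed in Step 3, in terms of $\eta$, $b$, and the data only. Let $M$ be given by Lemma 4.2. Define the integers $L$ and $L_0$ by
$$\rho^{1-\varepsilon}\le2^{-L}<2\rho^{1-\varepsilon},\qquad L_0=\lceil\varepsilon L\rceil.$$
For small $\rho$ we have $\rho\le1/M$, $2^{-L_0}\le1/M$, and $b+1+M\le\eta L$.

*Step 1: Choice of the grid.* Consider the dyadic grid translated by $t\in[0,1)^n$. Let $Q_j(x)$ be its cube of generation $j$, that is, of side $2^{-j}$, containing $x$. We call $j\in[0,L)$ *marginal* for $x$ if $B(x,2^{-j-b})\not\subset Q_j(x)$. In that case, the binary digits $j+1,\dots,j+b$ of some coordinate of $x-t$ modulo $1$ all agree.

For fixed $x$ and uniformly distributed $t$, these digits are independent and fair. By Lemma 4.3 and Fubini's theorem, we can fix $t$ so that the set $X_1$ of points with more than $5\eta L$ marginal indices satisfies
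$$m(X_1)\le m(\Omega)\,b\,\mathrm e^{-\eta L/b}.$$

*Step 2: Exceptional sets.* A cube of generation $j\in[L_0,L]$ is called *good* if it is interior and satisfies (4.3) and (4.4). For each good cube we fix a family $\mathcal A(Q)$ as in Lemma 4.2. Let
$$A_j=\Big\{x:\ Q_j(x)\text{ is good and }x\notin\bigcup\mathcal A(Q_j(x))\Big\}.$$
We apply Lemma 4.3 to the probability $m/m(\Omega)$ and the dyadic filtration. The set $X_2$ of points lying in more than $5\eta L$ of the sets $A_j$, $j<L$, satisfies
$$m(X_2)\le m(\Omega)\,M\mathrm e^{-\eta L/M}.$$

Let $X_3$ be the union of the cubes of generations $L_0,\dots,L$ with $m(Q)<M\tau|Q|$. Summing over the maximal ones gives
$$m(X_3\cap V)\le M\tau|V|\quad\text{for every union }V\text{ of cubes of generation }L_0.\tag{4.8}$$

Let $\omega_1$ be the union of the cubes of generations $L_0,\dots,L$ with $m(Q)>|Q|/(M\rho)$. In the same way, $|\omega_1|\le M\rho\,m(\Omega)$. Let $\omega_2$ be the union of the noninterior cubes of generation $L$ that meet $D$. Since $\rho\le2^{-L}$ and $\partial D$ is Lipschitz, $\omega_1\cup\omega_2$ consists of at most $C2^{(n-1)L}$ cubes of generation $L$.

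*Step 3: Most scales are good.* Fix
$$x\in D\setminus(X_1\cup X_2\cup X_3\cup\omega_1\cup\omega_2),$$
and write $Q_j=Q_j(x)$. Let $j_0\le L$ be the first index $j\ge L_0$ for which $Q_j$ is interior. Descendants of interior cubes are interior. Hence every $Q_j$ with $j_0\le j\le L$ is interior and satisfies (4.3).

We have $m(Q_L)\ge\rho^\varepsilon2^{-nL}\ge2^{-CL}$ and $Q_L\subset B(x,2^{1-L})$. Telescoping gives
$$\sum_{j=0}^{L-b-1}\log_2\frac{m(B(x,2^{4-j}))}{m(B(x,2^{-j-b}))}\le C(b+4)L.$$
For nonmarginal $j$, the quotient in this sum dominates $m(B(x_{Q_j},8\cdot2^{-j}))/m(Q_j)$.

Next, $n_j=N(Q_j,8\cdot2^{-j})$ is nonincreasing and lies in $[\rho^7,C]$. Inclusion of the corresponding balls gives $n_{j+3}\le N(Q_j,2\cdot2^{-j})$. Therefore
$$\sum_{j=0}^{L-1}\log_2\frac{N(Q_j,8\cdot2^{-j})}{N(Q_j,2\cdot2^{-j})}\le3\log_2(C\rho^{-7})\le CL.$$

All terms in these two sums are nonnegative, and their bounds do not involve $M$. We fix $K$ so large that at most $\eta L$ quotients in each sum exceed $K$.

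Call $j\in[j_0,L)$ *bad* if $Q_j$ is not good, if $x\in A_j$, or if $j>L-M$. The number of bad indices is at most
$$5\eta L+2\eta L+(b+1)+5\eta L+M\le13\eta L.$$

We now connect $Q_{j_0}$ to $Q_L$ by a chain of cubes. From $Q_j$ we *step* to the child $Q_{j+1}$ if $j$ is bad. Otherwise we *jump* to a member of $\mathcal A(Q_j)$ containing $x$. The chain ends at $Q_L$ and has at most $13\eta L$ steps.

*Step 4: Counting the chains.* Give a step the weight $\varepsilon2^{-n}$, and a jump from $Q$ to $R$ the weight $(\ell(R)/\ell(Q))^s$. The weight of a chain starting in generation $j_0$ is $2^{-sj_0}$ times the product of the weights of its moves.

By (4.5), the moves available from any cube have total weight at most $1+\varepsilon$. A starting cube either has generation $L_0$ or is a child of a noninterior cube meeting $D$. There are at most $C2^{nL_0}$ cubes of the first type, and at most $C2^{(n-1)j}$ of the second type in generation $j$. Since $s>n-1$, all chains from these cubes to generation $L$ have total weight at most
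$$C\,2^{nL_0}(1+\varepsilon)^L\le C\,2^{5\varepsilon L}.$$
Each chain constructed in Step 3 has weight at least
$$2^{-sL}(\varepsilon2^{-n})^{13\eta L}\ge2^{-(s+\varepsilon)L}.$$
These chains therefore have at most $C2^{(d_n+7\varepsilon)L}$ distinct endpoints.

We cover each endpoint, and each cube of generation $L$ in $\omega_1\cup\omega_2$, by $C\rho^{-n\varepsilon}$ balls of radius $\rho$. Their union $\omega$ consists of at most $C\rho^{-d_n-10\varepsilon}$ balls, and
$$D\setminus\omega\subset X_1\cup X_2\cup X_3.$$

Given $E\subset D$, apply (4.8) to the union $V$ of the cubes of generation $L_0$ meeting $E$. If $\delta$ is small in terms of $\varepsilon,\eta,b,M$, then $V\subset E^{\rho^\delta}$ and
$$m(E\setminus\omega)\le m(X_1)+m(X_2)+M(f_*+\rho^\varepsilon)|V|\le Mf_*\big|E^{\rho^\delta}\big|+C\rho^\delta.$$
Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. □

## 5. Consequences.

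If $f_*=0$, almost all of the control is concentrated. This covers the Poisson equation with piecewise constant targets.

**COROLLARY 5.1.** *Let Assumption 1 hold and $a=0$. Suppose that, up to a null set, $\Omega$ is the union of finitely many Lipschitz open sets, on each of which $y_d$ is harmonic and of class $W^{2,\infty}$. For every $\varepsilon>0$ there are $C,\delta>0$ such that the following holds for every minimizer $u$ of $(\mathrm P_h)$.*

1. *For every $\rho>0$ satisfying (4.1), there is a set $\omega$ with $|\omega|\le C\rho^{n-d_n-\varepsilon}$ and $\|u\|_{L^1(\Omega\setminus\omega)}\le C\rho^\delta$.*
2. *Let $0<h\le1/4$, $\nu\le h^4$, and $|\alpha|,\beta\ge h^{-1}$. Then one can set all but $Ch^{-d_n-\varepsilon}$ coefficients of $u$ to zero while changing $u$ by at most $Ch^\delta$ in $L^1(\Omega)$.*

*Proof.* Apply Theorem 4.1 to each of the open sets, where $f_*=0$. For the second statement take $\rho=4h$. By quasi-uniformity, a ball of this radius meets a bounded number of elements. □

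For $n=3$, the bound of [9] turns these quantities into a volume $O(\rho^{45/49})$ and $O(h^{-102/49})$ elements, out of roughly $h^{-3}$.

Since $\rho$ is a free parameter in (4.1), the theorem also describes the limits of the controls.

**COROLLARY 5.2.** *Let Assumptions 1–3 hold. Let $u_k$ be stationary controls with costs at most $J_0$, for parameters such that the left-hand side of (4.1) tends to zero. Suppose that $u_k\to\bar u$ weakly$^*$ as measures. Then, in $D$, the absolutely continuous part of $\bar u$ has density bounded by $Cf_*$. The singular part is carried by a set of Hausdorff dimension at most $d_n$.*

*Proof.* We may assume that $|u_k|$ converges weakly$^*$ to a measure $\gamma\ge|\bar u|$. Fix $\varepsilon\in(0,n-d_n)$ and $r\in(0,1]$. For large $k$, apply Theorem 4.1 with $\rho=r$. Along a subsequence, the number of balls is constant and their centers converge. Let $\omega_r$ be the union of the closed balls of radius $2r$ around the limits.

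For compact $A\subset D$, we use (4.2) with the open set $E=(D\cap A^r)\setminus\omega_r$ and obtain
$$\gamma(A\setminus\omega_r)\le Cf_*\big|A^{2r^\delta}\big|+Cr^\delta.$$
Since $|\omega_r|\to0$ as $r\to0$, the absolutely continuous part of $\gamma$ gives $A$ a mass of at most $Cf_*|A|$.

If $|A|=0$, choose $r_i\to0$ with $\sum_i\gamma(A\setminus\omega_{r_i})<\infty$. Then $\gamma$-almost every point of $A$ belongs to all but finitely many $\omega_{r_i}$. The set of such points has dimension at most $d_n+\varepsilon$. We conclude by inner regularity and by letting $\varepsilon\to0$. □

## 6. Sharpness of the estimate.

In this section $a=0$, $h=0$, and $-\alpha=\beta=\infty$. For $\nu>0$, let $u_\nu$ be the unique minimizer.

**PROPOSITION 6.1.** *There are a target $y_d\in C^\infty(\Omega)\cap L^\infty(\Omega)$ and a sphere $\Sigma\subset\Omega$ such that, as $\nu\to0$, the controls $u_\nu$ converge weakly$^*$ to the surface measure of $\Sigma$, and*
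$$\|u_\nu\|_{L^2(\Omega)}^2\le C\nu^{-1/4}.$$

*Proof.* Let $\Sigma$ bound a ball $B$ with $\bar B\subset\Omega$, and let $u_0$ be its surface measure. Let $y_0\in H_0^1(\Omega)$ solve $-\Delta y_0=u_0$. Let $z_0$ and $w_0$ be the radial functions that vanish in $B$ and satisfy $\Delta z_0=u_0$ and $\Delta w_0=z_0$ in $\mathbb R^n$. Then $z_0$ is Lipschitz, and $0\le w_0\le C\operatorname{dist}(\cdot,\Sigma)^3$ in $\Omega$.

Take $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$, equal to $1$ near $\bar B$, and supported in $\{w_0<\mu\}$. Define
$$\varphi_0=\psi(w_0-\mu),\qquad y_d=y_0+\Delta\varphi_0.$$
Near $\bar B$, the target equals the harmonic function $y_0+z_0$. It is therefore smooth in $\Omega$, and it is bounded. Moreover, $|\varphi_0|\le\mu$, and $\varphi_0=-\mu$ on $\Sigma$.

Expanding the square gives, for every $u\in L^2(\Omega)$ with state $y$,
$$J(u)=J_*+\frac12\|y-y_0\|^2_{L^2(\Omega)}+\int_\Omega(\varphi_0u+\mu|u|)\,\mathrm dx+\frac\nu2\|u\|^2_{L^2(\Omega)}.\tag{6.1}$$
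Here $J_*=\frac12\|y_0-y_d\|_{L^2(\Omega)}^2+\mu u_0(\Omega)$, and the other three terms are nonnegative.

Insert $u=u_0*\zeta_t$, where $\zeta_t\ge0$ is a radial mollifier of small radius $t$. By the mean value property, $z_0-z_0*\zeta_t$ vanishes outside $\Sigma^t$, so it equals $y-y_0$. Its modulus is at most $Ct$. The three terms in (6.1) are thus bounded by $Ct^3$, $Ct^3$, and $C\nu/t$.

The choice $t=\nu^{1/4}$ gives $J(u_\nu)-J_*\le C\nu^{3/4}$. By (6.1), this proves the norm bound and the convergence of the states to $y_0$ in $L^2(\Omega)$. Since $u_\nu$ is bounded in $L^1(\Omega)$, it converges weakly$^*$ to $u_0$. □

Apply Theorem 4.1 to this example, with $\rho=\nu^{1/4}$ and a Lipschitz set $D$ such that $\bar B\subset D\Subset\Omega$. Taking for $E$ a thin neighborhood of $\Sigma$, we see that any set $\omega$ satisfying (4.2) has $\int_\omega|u_\nu|\,\mathrm dx\ge u_0(\Omega)/2$ for small $\nu$. The Cauchy–Schwarz inequality then gives
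$$|\omega|\ge c\,\nu^{1/4}.$$
Thus, for $n=2$, the area $\nu^{1/4-\varepsilon}$ cannot be replaced by $o(\nu^{1/4})$.

*Remark 6.2.* The term containing $f_*$ cannot be dropped from (4.2). Take $\varphi_0\in C_c^\infty(\Omega)$ with $|\varphi_0|\le\mu$ and $\varphi_0=-\mu$ on a ball. Let $u_0\ge0$ be smooth, nonzero, and supported in this ball. Let $y_0$ be its state, and put $y_d=y_0+\Delta\varphi_0$. Identity (6.1) remains valid, and comparison with $u_0$ gives $\|u_\nu\|_{L^2(\Omega)}\le\|u_0\|_{L^2(\Omega)}$ and $u_\nu\to u_0$ in $L^2(\Omega)$. In this case the controls do not concentrate at all.

*Remark 6.3.* We have not proved a matching lower bound in terms of $h$ alone, nor determined the optimal exponent for $n=3$. The number $d_n$ enters the proof only through Theorem 3.1. Replacing $d_3$ by $2$ in that theorem would therefore give the sharp three-dimensional estimate, up to $\varepsilon$.
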